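# A Short Proof of the Global Sensitivity Bound for Location Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Location entropy (LE) measures the popularity of a place by how evenly its visits are spread over its visitors. To publish LE under differential privacy, one must know how much a single user can change it. To, Nguyen and Shahabi bounded this change by $\max\{\log 2,\ \log C-\log\log C-1\}$, where $C$ caps the visits of one user to one location. Their proof derives a three-term local bound and maximizes it over the number of visitors. This paper proves the global bound directly, in a few lines, from the additivity of entropy and the inequality $\log x\le x-1$. We also show that the bound is attained for $2\le C\le 14$ and is within $(\log C)^2/(2C^2)$ of the true sensitivity for larger $C$. Finally, the same tools give short proofs of the local bounds and the exact value of the sensitivity.

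**Keywords:** Differential Privacy, Location Entropy, Sensitivity

## 1. Introduction

Location-based services record who visited which places and how often. These records are too revealing to release, but many applications need only a summary of each place. Location entropy (LE) is one such summary [4]. It is high at a place that many people use about equally, such as a station, and low at a place dominated by a few people, such as a home.

Differential privacy (DP) [5] protects a summary by adding noise in proportion to its *sensitivity*, the largest change that one user can cause. For LE, the change can go in either direction. A new visitor may raise the entropy by adding diversity, or lower it by visiting far more often than everyone else. The main theorem of To, Nguyen and Shahabi [9, Theorem 1] bounds both effects by

$$B(C)=\max\{\log 2,\ \log C-\log\log C-1\},$$

where no user visits a location more than $C$ times.

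Their proof has two stages. The first bounds the local sensitivity of a location with $n$ users, treating the addition and the removal of a user separately. The result is a maximum of three expressions, one of which contains a nontrivial lower bound on entropy. The second stage differentiates in $n$ to find the worst case. The details are deferred to a technical report [10] that we have not seen, so our comparison is with the outline in [9]. We know of no other proof.

We show that both stages can be skipped. The idea is to bound the entropy by the logarithm of the number of *visits*, instead of the number of *users*. This estimate is cruder, but it loses nothing in the worst case, and it makes the size of the location cancel. What remains is an instance of $\log x\le x-1$. The proof needs no local bound, no lower bound on entropy beyond $H\ge0$, and no optimization over $n$.

One point about the statement needs care. The text of [9] calls $B(C)$ a tight bound and uses it as an upper bound, while the theorem displays an equality. We prove the bound with the same constant and quantify its tightness. Literal equality holds for $2\le C\le14$. For $C\ge15$ it fails by a very small margin, because the number of users is an integer.

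Section 2 fixes the notation and Section 3 recalls the standard facts we use. Section 4 contains the whole proof of the main theorem, including tightness. Section 5, on which that proof does not depend, treats the local bounds and the exact value. Section 6 discusses earlier work and Section 7 concludes.

## 2. Problem Definition

This section defines the quantity to be bounded. All logarithms are natural, and $C$ is a positive integer.

Suppose that a location $l$ has $n$ users, with visit counts $c_1,\dots,c_n\in\{1,\dots,C\}$ and total $s=\sum_i c_i$. Its entropy is

$$H=-\sum_{i=1}^n \frac{c_i}{s}\log\frac{c_i}{s}. \tag{1}$$

A location without visits has entropy $0$.

Two datasets are *siblings* if one is obtained from the other by adding one user together with all of that user's visits. The *global sensitivity* $\Delta H$ is the supremum, over sibling pairs and locations, of the absolute difference in entropy. The *local sensitivity* $\Delta H_l$ is the same supremum with the location $l$ and one of the two datasets held fixed.

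We always describe a sibling pair starting from its smaller member, so removal needs no separate treatment. Table 1 lists the resulting notation.

| Symbol | Meaning |
|---|---|
| $s$ | number of visits to $l$ in the smaller dataset |
| $c$ | number of visits to $l$ by the added user, $0\le c\le C$ |
| $p,\ q$ | the shares $c/(s+c)$ and $s/(s+c)$, so that $p+q=1$ |
| $H,\ H^+$ | entropy of $l$ without and with the added user |

*Table 1: Notation for a sibling pair.*

If $c=0$ or $s=0$, then $H^+=H$. We therefore assume $c,s\ge1$ throughout.

## 3. Preliminaries

We recall two properties of entropy, one inequality for the logarithm, and the Laplace mechanism.

### 3.1 Shannon Entropy

A distribution on $n$ outcomes has entropy between $0$ and $\log n$ [8]. In particular, the binary entropy $h(p)=-p\log p-q\log q$ is at most $\log2$.

**Additivity.** The added user multiplies each old probability by $q$ and contributes one new probability $p$. Substituting in (1) gives Shannon's identity $H^+=qH+h(p)$, which is also the starting point of [9]. Equivalently,

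$$H-H^+=pH-h(p). \tag{2}$$

### 3.2 An Inequality for the Logarithm

Let $g(x)=x-\log x-1$ for $x>0$. The inequality $\log x\le x-1$ says that $g\ge0$. Hence, for all $a,t>0$,

$$(1-t)\,a+\log t\;=\;g(a)-g(at)\;\le\; g(a). \tag{3}$$

In this notation, $B(C)=\max\{\log2,\ g(\log C)\}$.

### 3.3 Differential Privacy

An algorithm $A$ is *$\epsilon$-differentially private* if $\Pr[A(D_1)\in T]\le e^{\epsilon}\Pr[A(D_2)\in T]$ for all siblings $D_1,D_2$ and all measurable sets $T$ of outputs. Suppose that a vector-valued query changes by at most $\sigma$ in $L_1$ norm between siblings. Then adding independent Laplace noise of scale $\sigma/\epsilon$ to each coordinate is $\epsilon$-differentially private [5].

## 4. Private Publication of LE

We first prove the bound, then show that it is tight, and finally state the privacy guarantee it provides.

### 4.1 Global Sensitivity of LE

**Theorem 1.** *For every $C\ge2$,*

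$$\Delta H\le\max\{\log 2,\ \log C-\log\log C-1\}.$$

*Proof.* Since $H\ge0$, Equation (2) gives $H^+-H\le h(p)\le\log2$.

A location with $s$ visits has at most $s$ users, so $H\le\log s$. Also, $sp=cq\le Cq$. Therefore, by (2) and then (3),

$$
\begin{aligned}
H-H^+&\le p\log(sp)+q\log q\\
&\le p\log(Cq)+q\log q\\
&=(1-q)\log C+\log q\\
&\le\log C-\log\log C-1. \qquad\square
\end{aligned}
$$

### 4.2 Tightness of the Bound

The proof points to the worst cases. The entropy rises by exactly $\log2$ when a location with one user gains a second user with the same count.

For a fall, take $n$ users with one visit each and add a user with $C$ visits. The first two inequalities in the display above are then equalities. By (3), the entropy falls by exactly

$$f(n):=\log\frac{n}{n+C}+\frac{C}{n+C}\log C\;=\;g(\log C)-g\!\left(\frac{n\log C}{n+C}\right). \tag{4}$$

For $C\ge3$, the last term vanishes at the real number

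$$n^*=\frac{C}{\log C-1}>1.$$

Thus the only loss comes from rounding $n^*$ to an integer.

**Theorem 2.** *If $2\le C\le14$, then $\Delta H=B(C)=\log2$. If $C\ge15$, then*

$$B(C)-\frac{(\log C)^2}{2C^2}<\Delta H\le B(C).$$

*Proof.* The condition $g(\log C)\le\log2$ is equivalent to $C/\log C\le2e\approx5.44$. The ratio $C/\log C$ increases for $C\ge3$, and its values at $C=2,14,15$ are about $2.89,\ 5.30,\ 5.54$. So $B(C)=\log2$ for $2\le C\le14$, and the first example attains this value.

For $C\ge15$ we have $B(C)=g(\log C)$. Take $n=\lceil n^*\rceil$ in (4) and write $n\log C/(n+C)=1+x$. Then

$$0\le x=\frac{(n-n^*)(\log C-1)}{n+C}<\frac{\log C}{C},$$

and $B(C)-f(n)=x-\log(1+x)\le x^2/2$. $\square$

For $C=1$ the formula for $B(C)$ is undefined. In this case the third line of the display in the proof of Theorem 1 shows that the entropy cannot fall. Hence $\Delta H=\log2$, and we set $B(1)=\log2$.

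### 4.3 Privacy Guarantee

Fix a public list of locations, and suppose that each user visits at most $M$ of them, each at most $C$ times. One user then changes the vector of entropies by at most $M\,B(C)$ in $L_1$ norm. By Section 3.3, releasing the entropy of every listed location with independent Laplace noise of scale $M\,B(C)/\epsilon$ is $\epsilon$-differentially private. This is the noise scale of the Baseline and Limit algorithms of [9].

## 5. Refinements of the Bound

The smooth-sensitivity and crowd-blending algorithms of [9] use bounds that depend on the number of users [9, Theorems 2 and 6]. We derive these bounds from (2) and (3), and then determine $\Delta H$ exactly.

### 5.1 Local Sensitivity of LE

For $C\ge2$, put $r=\log C/(C-1)$.

**Theorem 3.** *If $C\ge2$ and $l$ has $n\ge2$ users, then*

$$\Delta H_l\le B(C,n):=\max\left\{f(n-1),\ f(n),\ \log\!\left(1+\frac{e^{g(r)}}{n-1}\right)\right\}.$$

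This is the three-term expression of [9], where $\log(n-1)-g(r)$ is written $H(\mathcal C\setminus c_u)$.

*Proof.* In the smaller dataset of the sibling pair, $l$ has $m\in\{n-1,n\}$ users, with counts $c_1,\dots,c_m$.

*A fall in entropy.* By (2), $H-H^+\le p\log m-h(p)$, where $0\le p\le C/(m+C)$. The right side is convex in $p$, and its values at the two endpoints are $0$ and $f(m)$. Hence

$$H-H^+\le\max\{0,\ f(m)\}. \tag{5}$$

The third term of $B(C,n)$ is positive, so this is at most $B(C,n)$.

*A rise in entropy.* On $[1,C]$, the convex function $x\log x$ lies below its chord $Cr(x-1)$. By (1) and (3),

$$\log m-H=\log\frac ms+\frac1s\sum_{i}c_i\log c_i\le\log\frac ms+\Big(1-\frac ms\Big)Cr\le g(Cr).$$

Since $g(Cr)-g(r)=(C-1)r-\log C=0$, we obtain

$$H\ge\log m-g(r). \tag{6}$$

Now (2), the concavity of the logarithm, and (6) give

$$H^+-H=p\log\frac{e^{-H}}{p}+q\log\frac1q\le\log\big(1+e^{-H}\big)\le\log\!\left(1+\frac{e^{g(r)}}{m}\right).$$

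As $m\ge n-1$, this is also at most $B(C,n)$. $\square$

The remaining cases are immediate. If $n=1$, both entropies lie in $[0,\log2]$, and the first example of Section 4.2 gives $\Delta H_l=\log2$. If $C=1$ and $n\ge2$, the entropy is $\log n$. Adding a user changes it by $\log\frac{n+1}{n}$, which is the value listed in [9]. Removing a user changes it by more, so the correct value in this case is $\Delta H_l=\log\frac{n}{n-1}$.

### 5.2 Locations with at Least $k$ Users

The function $g$ decreases on $(0,1]$ and increases on $[1,\infty)$. For $C\ge3$, Equation (4) therefore shows that $f$ increases up to $n^*$ and decreases afterwards.

**Theorem 4.** *Suppose that $C\ge3$ and $k\ge n^*+1$, or that $C=2$ and $k\ge2$. Then every location with at least $k$ users satisfies $\Delta H_l\le B(C,k)$.*

*Proof.* By Theorem 3, it suffices to show that $B(C,n)$ is nonincreasing for $n\ge k$. If $C\ge3$, all three of its terms decrease in this range. If $C=2$, both arguments of $g$ in (4) are below $1$ and the second is the smaller, so $f<0$. Then $B(C,n)$ equals its third term, which decreases in $n$. $\square$

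### 5.3 Exact Global Sensitivity

**Theorem 5.** *For every $C\ge3$,*

$$\Delta H=\max\{\log2,\ f(\lfloor n^*\rfloor),\ f(\lceil n^*\rceil)\}.$$

*In particular, $\Delta H<B(C)$ for every $C\ge15$.*

*Proof.* A rise is at most $\log2$. By (5) and the shape of $f$, a fall is at most $\max\{0,f(\lfloor n^*\rfloor),f(\lceil n^*\rceil)\}$. The examples of Section 4.2 give the matching lower bound.

Because $e$ is transcendental, $\log C$ is irrational, so $n\log C/(n+C)\ne1$ for every positive integer $n$. By (4), $f(n)<g(\log C)$. For $C\ge15$ we also have $\log2<g(\log C)=B(C)$, which proves the last claim. $\square$

For example, $C=15$ gives $\Delta H=f(9)\approx0.71170$, while $B(15)\approx0.71182$. The difference has no practical effect on the noise.

## 6. Related Work

**Location entropy** was used by Cranshaw et al. [4] to predict social ties from location trails. Its publication under DP was introduced by To, Nguyen and Shahabi [9, 10]. The bounds in Theorems 1, 3 and 4 are theirs, as are the use of additivity, the expression $f(n)$ and the threshold $n^*$. This paper contributes the direct proof of Theorem 1, the short derivations in Section 5, and the precise account of tightness.

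**Sensitivity of entropy** has also been studied when a single record moves between two bins of a histogram [1, 2]. That setting differs from ours, where a user creates or deletes a whole bin. Li and Reiter [7] study the Theil index, which equals $\log n-H$, when one value is replaced and $n$ stays fixed. Their worst case has the same shape as the second example of Section 4.2: one maximal value among minimal ones.

**Lower bounds on entropy** enter only in Section 5.1. Inequality (6) is not new. Its right side appears in [9], and Cicalese, Gargano and Vaccaro [3, Theorem 2] prove it using majorization. Bounding a convex function by its chord, as we do there, is the classical way to reverse Jensen's inequality [6].

## 7. Conclusions

We proved the global sensitivity bound for location entropy without passing through local sensitivity. The change caused by one user is an affine function of the entropy $H$ of the other users, and the two ends of the range $0\le H\le\log s$ give the two terms of the bound. The same computation identifies the worst cases, and it shows that the only slack comes from rounding the number of users to an integer.
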